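# Limits of Branch-and-Sandwich: counterexamples and sharp lower bounds for bilevel programs with coupled inner constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The Branch-and-Sandwich algorithm (Kleniati and Adjiman, J Glob Optim, 2014) bounds the inner value function of a bilevel program by constants computed node by node. Its convergence theorem admits inner constraints that depend on the outer variables, including equations. We show that the theorem fails in this generality: the algorithm declares a feasible problem infeasible although the inner constraints are affine and satisfy LICQ. We then determine what a repair requires. We consider methods that use a tree of boxes fixed independently of the data, and whose constant bounds draw the follower's replies from at most $d$ nodes of one level. For problems satisfying MFCQ with $r\ge1$ inner equations and more than $r$ inner variables, finite ε-convergence is achievable if and only if $d\ge r+1$. With midpoint cuts the threshold is $2^r$, and with longest-edge bisection no $d$ suffices. Finally, suppose that $d\le r$ and that the equations have rank $r$ in the $n$ outer variables and are relaxed by a tolerance $\tau$. At fixed accuracy, the best tree then needs $\tau^{-(n-d)}$ bounds in the worst case, up to logarithmic factors.

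**Keywords** Bilevel programming · Branch and bound · Inner equality constraints · Lower bounds · Lebesgue covering theorem

## 1 Introduction

In a bilevel program, a leader chooses $x$ and a follower replies with a global minimizer $y$ of a problem parameterized by $x$. We study the optimistic formulation

$$
\begin{array}{ll}
\min\limits_{x,y} & F(x,y)\\
\text{s.t.} & G(x,y)\le 0,\quad x\in X,\\
& y\in\arg\min\{f(x,y') : y'\in\Gamma_\tau(x)\},
\end{array}\tag{1}
$$

where $X=[0,1]^n$, $Y=[0,1]^m$, $n,m\ge1$, and

$$
\Gamma_\tau(x)=\{y\in Y: g(x,y)\le0,\ \|h(x,y)\|_\infty\le\tau\},\qquad w_\tau(x)=\min_{y\in\Gamma_\tau(x)}f(x,y).\tag{2}
$$

The map $h$ has $r\ge0$ components. For $\tau=0$ the follower is subject to $r$ equations, and for $\tau>0$ these are relaxed to $2r$ inequalities. We drop the subscript $\tau$ when it is fixed. The inner constraints are *coupled* if $\Gamma(x)$ depends on $x$.

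Few algorithms solve (1) globally when the inner problem is nonconvex. The method of Mitsos et al. [9] excludes coupled inner equations. Djelassi et al. [2] admit them when they determine some of the inner variables uniquely. Branch-and-Sandwich, introduced in [7,8] and developed further in [10], partitions both $X$ and $Y$ in one tree. Its finite ε-convergence is asserted in [8, Theorem 6] under an inner constraint qualification, with equations allowed.

**Remark 1** For a node $X'\times Y'$ to supply an upper bound on $w$ over $X'$, the box $Y'$ must contain a feasible reply for *every* $x\in X'$. A bound computed from Karush–Kuhn–Tucker (KKT) points ignores those $x$ that have none. The proof of [8, Theorem 1] replaces $X'$ by its limit point, where this distinction disappears.

We first show that the KKT bound is invalid, for a suitable objective, whenever the inner constraints are coupled and always feasible (Theorem 1). This can make the algorithm return a wrong answer (Example 1).

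Our main results concern the extent to which better bounds can help. We allow any valid constant bound that draws the replies from $d$ nodes of one level, and any rule for selecting nodes. We require that the position of the cut in each node does not depend on the problem data, as is the case in [8]. Table 1 summarizes the outcome.

**Table 1** Results for $1\le r<m$ under Assumption 1, with fixed tolerances $\varepsilon_F+\varepsilon_f<1$

| Class of trees | Least $d$ giving finite termination for $\tau=0$ | Bounds needed as $\tau\downarrow0$ when $d$ is smaller |
|---|---|---|
| Longest-edge bisection, as in [8] | None | At least of order $\tau^{-n}$ |
| Bisection in any order | $2^r$ | $\tau^{-(n-1-\lfloor\log_2d\rfloor)}$ |
| Arbitrary axis-parallel cuts | $r+1$ | $\tau^{-(n-d)}$ |

The last two rows refer to the best tree of the class. Their rates assume $\operatorname{rank}\nabla_xh=r$ and are exact up to logarithmic factors. The lower bounds on these rates hold for affine constraints and a quadratic inner objective.

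Several ingredients have precedents. Zeros on the faces of a box are a known obstacle to interval existence tests, and enlarging the box is the standard remedy [3,12]. Our matching algorithm borrows this idea. The contrast between grid partitions and staggered partitions goes back to Lebesgue (see [6]) and has been studied for rounding schemes in [13]. Counterexamples to other bounding methods, based on the choice of lower-level solutions, appear in [4,5]. The effect of feasibility tolerances on the *solutions* of bilevel programs is examined in [1]. To our knowledge, neither the failure of Branch-and-Sandwich nor the results in Table 1 have been reported.

Section 2 defines the class of methods. The lower bounds are proved in Sect. 3 and matched in Sect. 4. Section 5 works through two small examples, and Sect. 6 concludes.

## 2 Notation

### 2.1 Assumptions

All functions are $C^2$ on a neighborhood of $X\times Y$. MFCQ and LICQ denote the Mangasarian–Fromovitz and linear independence constraint qualifications with respect to $y$. Variable bounds count as inequalities, and for $\tau=0$ the constraints on $h$ count as equations.

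**Assumption 1** For every $x\in X$, the set $\Gamma_0(x)$ is nonempty and MFCQ holds at each of its points.

A minimum over the empty set is $+\infty$. An unmarked norm is Euclidean.

### 2.2 Definitions and nomenclature

**Definition 1** (*ε-optimality* [8,9]) Fix $\varepsilon_F\ge0$ and $\varepsilon_f>0$. A point is *ε-feasible* if $G(x,y)\le0$, $y\in\Gamma(x)$ and $f(x,y)\le w(x)+\varepsilon_f$. It is *ε-optimal* if also $F(x,y)\le F^*+\varepsilon_F$, where $F^*$ is the optimal value of (1).

**Definition 2** (*Tree*) A *tree* is an infinite binary tree of closed full-dimensional boxes $X^{(k)}\times Y^{(k)}$ with root $X\times Y$, fixed independently of $F,G,f,g,h$. Each node is divided into its children by setting one coordinate to a *cut value*. The largest diameter of a node at level $\ell$ must tend to zero as $\ell\to\infty$. In a *bisection tree* all cuts are at midpoints. A *balanced tree* always bisects a longest edge.

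By König's lemma, the condition on diameters is equivalent to exhaustiveness in the sense of [8].

**Definition 3** (*Group*) A *group* is a nonempty set $J$ of nodes of one level such that $X_J=\bigcap_{k\in J}X^{(k)}$ has nonempty interior. With $Y_J=\bigcup_{k\in J}Y^{(k)}$, its *exact inner upper bound* is

$$
f^{J,\mathrm U}=\sup_{x\in X_J}\ \min\{f(x,y):y\in\Gamma(x)\cap Y_J\}.\tag{3}
$$

Clearly $w\le f^{J,\mathrm U}$ on $X_J$. For a single node, (3) is the max–min problem called (IUB) in [8].

### 2.3 Algorithms

We use the following features of Branch-and-Sandwich (see [8, Sects. 2–5] and [7]).

Its tree is balanced, with the variables cut cyclically in the order $y_1,\dots,y_m,x_1,\dots,x_n$. At node $k$ it replaces (IUB) by

$$
\bar f^{(k)}=\max\{f(x,y): x\in X^{(k)},\ y\text{ is a KKT point of }f(x,\cdot)\text{ on }\Gamma(x)\cap Y^{(k)}\}.\tag{4}
$$

The nodes above a region of $X$ form a list $p$. The list consists of sublists, each holding the nodes above one part of the region. The best inner upper bound $f^{\mathrm{UB},p}$ is the maximum over the sublists of the least $\bar f^{(k)}$ in the sublist.

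The outer lower bounding problem (LB) minimizes $F$ over the inner KKT points in the node that satisfy $G\le0$ and $f\le f^{\mathrm{UB},p}$. An ε-feasible incumbent, with value $F^{\mathrm{UB}}$, is sought at the $x$-component of its solution.

A node leaves the open list in four cases: it has no inner feasible point, its inner lower bound exceeds $f^{\mathrm{UB},p}$, (LB) is infeasible, or (LB) has value at least $F^{\mathrm{UB}}-\varepsilon_F$. The algorithm stops when the open list is empty.

Our lower bounds apply to a much larger class.

**Definition 4** (*Method of width $d$*) A *method of width $d$* on a tree evaluates groups $J$ of at most $d$ nodes, one after another and chosen in any way. Each evaluation yields a number $\beta(J)\ge f^{J,\mathrm U}$. The method keeps the value $F^{\mathrm{UB}}$ of an ε-feasible point, or $+\infty$ if it has none. It may stop only if

$$
F(x,y)\ge F^{\mathrm{UB}}-\varepsilon_F\quad\text{or}\quad f(x,y)>\beta(J)\ \text{ for an evaluated }J\text{ with }x\in X_J\tag{5}
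$$

whenever $G(x,y)\le0$ and $y$ is both a local minimizer and a KKT point of the inner problem at $x$.

**Remark 2** If (4) is replaced by any upper bound on (IUB), Branch-and-Sandwich becomes a method of width one. Indeed, for $x$ in the region of list $p$, the number $f^{\mathrm{UB},p}$ is at least the bound of some node above $x$. Each rule for leaving the open list therefore implies (5) on the node concerned.

## 3 Proof of the lower bounds

### 3.1 Inner bounding properties

We begin by showing that the validity of (4) is confined to uncoupled constraints.

**Theorem 1** *Let $\Gamma(x)\neq\emptyset$ for all $x\in X$.*

*(i) If $\Gamma$ is constant, then $\bar f^{(k)}\ge w$ on $X^{(k)}$ for every node that contains inner feasible points and on which the KKT conditions are necessary for optimality.*

*(ii) If $\Gamma$ is not constant, then every sufficiently deep level of the Branch-and-Sandwich tree has a node $k$ such that, for some quadratic $f$, problem (4) is feasible and $\bar f^{(k)}<\sup_{X^{(k)}}w$.*

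*Proof* (i) For each $x\in X^{(k)}$, a minimizer of $f(x,\cdot)$ on $\Gamma\cap Y^{(k)}$ is feasible in (4), and its value is at least $w(x)$.

(ii) Take $x',x''\in X$ and $y'\in\Gamma(x')\setminus\Gamma(x'')$. The nodes of one level form a product grid. At every sufficiently deep level, a $Y$-cell $C$ containing $y'$ misses the closed set $\Gamma(x'')$. Hence $S=\{x\in X:\Gamma(x)\cap C\ne\emptyset\}$ is a closed, nonempty, proper subset of $X$.

If each $X$-cell were contained in $S$ or disjoint from it, then $X\setminus S$ would be a finite union of closed cells, contradicting the connectedness of $X$. So some $X$-cell $B$ meets $S$ and contains a point $x^*\notin S$.

Let $f(x,y)=-\|x-x^*\|^2$. Every feasible point is a KKT point with zero multipliers. At the node $B\times C$, the value of (4) is therefore $-\operatorname{dist}(x^*,B\cap S)^2<0=w(x^*)$. □

The next lemma justifies the inequality $\beta(J)\ge f^{J,\mathrm U}$ in Definition 4. No valid bound that examines $f$ only on the nodes of $J$ can be smaller.

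**Lemma 1** *Fix the inner constraints and a group $J$, and let $E$ be the union of its nodes. Suppose that $\beta(J)$ depends on $f$ only through its values and derivatives on $E$, and that $\beta(J)\ge\sup_{X_J}w$ for every $C^2$ function $f$. Then $\beta(J)\ge f^{J,\mathrm U}$ for every such $f$.*

*Proof* Let $\psi$ be a $C^\infty$ function that is positive outside $E$ and vanishes on $E$ with all its derivatives. Replacing $f$ by $f+K\psi$ leaves $\beta(J)$ unchanged. Thus, for $x\in X_J$ and all $K>0$,

$$\beta(J)\ge\min_{y\in\Gamma(x)}\big(f(x,y)+K\psi(x,y)\big).$$

The set $\Gamma(x)$ is compact, and $\psi(x,\cdot)$ vanishes exactly on $Y_J$. As $K\to\infty$, the right-hand side therefore tends to $\min\{f(x,y):y\in\Gamma(x)\cap Y_J\}$. □

### 3.2 Outer bounding properties

All our hard instances have the same form. Fix a tree and a level $\ell$. Choose $\bar x\in\operatorname{int}X$ so that none of its coordinates is a cut value of the tree. This is possible because the cut values are countable. Choose $\nu>0$ so small that

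$$N=\bar x+2\nu[-1,1]^n$$

lies in $X$ and is contained in every box $X^{(k)}$ of level at most $\ell$ that it meets. Put $N'=\bar x+\nu[-1,1]^n$.

Let $1\le r<m$ and write $y=(u,z)\in\mathbb R^r\times\mathbb R^{m-r}$. Take a smooth map $\varphi:X\to(0,1)^r$ and a box $W=\prod_i[a_i,b_i]\subset(0,1)^{m-r}$ with $a_i<b_i$. Set $t=(z_1-a_1)/(b_1-a_1)$ and consider

$$
\min_{x,y}\ -t\quad\text{s.t.}\quad y\in\arg\min\Big\{\frac{x_1}{\nu}+t(3-2t):\ \|u-\varphi(x)\|_\infty\le\tau,\ z\in W\Big\}.\tag{6}
$$

For all small $\tau\ge0$, the active constraints involve distinct coordinates of $y$, so LICQ holds at every inner feasible point. In particular, Assumption 1 is satisfied.

**Lemma 2** *Let $\varepsilon_F+\varepsilon_f<1$ and let $\tau\ge0$ be small. If a method of width $d$ stops on (6), then $N'$ is covered by the boxes $X_J$ of those evaluated groups that have level greater than $\ell$ and satisfy $f^{J,\mathrm U}<\infty$.*

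*Proof* Since $t(3-2t)\ge t$ on $[0,1]$, we have $w(x)=x_1/\nu$, and every ε-feasible point has $t\le\varepsilon_f$. Hence $F^{\mathrm{UB}}-\varepsilon_F>-1$.

Let $x\in N'$. An inner feasible point with $t=1$ is a local minimizer and a KKT point, with $F=-1$ and $f=w(x)+1$. By (5), some evaluated group has $x\in X_J$ and $f^{J,\mathrm U}<w(x)+1$.

If its level were at most $\ell$, then $X_J\supseteq N$. This would give $f^{J,\mathrm U}\ge\max_Nw\ge w(x)+1$, a contradiction. □

We also need a classical result.

**Lemma 3** (Lebesgue covering theorem [6, Chap. IV]) *If a $j$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point belongs to at least $j+1$ of the sets.*

**Theorem 2** *Fix a tree and $d\ge1$. Let $j=d$ or, if the tree is a bisection tree, let $j=1+\lfloor\log_2d\rfloor$. Suppose that $j\le r<m$ and $\varepsilon_F+\varepsilon_f<1$.*

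*(i) There is a $C^\infty$ problem of the form (6) on which, for $\tau=0$, no method of width $d$ on this tree stops.*

*(ii) If $n\ge r$, this problem can be chosen with $\varphi$ affine of rank $r$ and with the following further property. For some $c>0$ and all small $\tau>0$, every such method evaluates at least $c\,\tau^{-(n-j)}$ groups before stopping.*

*Proof* Choose $\ell$ so that all nodes of level $\ell$ have diameter less than $1/2$, and choose $\bar x$ and $\nu$ as above. Call the $Y$-boxes of the level-$\ell$ nodes above $\bar x$ *cells*. The cells cover $Y$ and have disjoint interiors.

*Step 1: a point in $d+1$ cells.* Choose $y''\in(0,1)^{m-j}$ with no coordinate equal to a cut value. Lemma 3, applied to $[1/4,3/4]^j\times\{y''\}$, gives a point $\bar y=(y',y'')$ in at least $j+1$ cells.

For a bisection tree, take instead $y'=(1/2,\dots,1/2)$. Every edge of a cell is a dyadic interval of length less than one, so it lies on one side of $1/2$. Approaching $\bar y$ from the $2^j$ open orthants at $y'$ then yields $2^j$ different cells containing $\bar y$.

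In both cases $\bar y$ belongs to $d+1$ cells $C_i=C_i'\times C_i''\subset\mathbb R^j\times\mathbb R^{m-j}$, $i=0,\dots,d$.

*Step 2: a criterion for an infinite bound.* Say that $x$ is *trapped in $C_i$* if $\Gamma_\tau(x)\subset\operatorname{int}C_i$. Let $J$ be a group of at most $d$ nodes, of level greater than $\ell$, such that $X_J$ meets $N'$. The level-$\ell$ ancestor of each of its nodes lies above $\bar x$. Thus $Y_J$ is contained in at most $d$ cells and misses $\operatorname{int}C_i$ for some $i$. Consequently,

$$
f^{J,\mathrm U}=+\infty\quad\text{if, for each }i,\ X_J\text{ contains a point trapped in }C_i.\tag{7}
$$

To produce trapped points, choose $\omega>0$ with $y''+2\omega[-1,1]^{m-j}\subset\operatorname{int}C_i''$ for all $i$. Let $W$ be the projection of this cube onto the $z$-coordinates, and write $\bar y=(\bar u,\bar z)$. Let $y'+v_i$ be the center of $C_i'$, and let $\kappa$ be half the length of the shortest edge among all $C_i'$. By convexity,

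$$y'+\theta v_i+\theta\kappa[-1,1]^j\subseteq C_i'\qquad(0<\theta\le1).$$

We will keep the last $r-j$ components of $\varphi-\bar u$ in $[-\omega,\omega]$ and take $\tau\le\omega$. Then $x$ is trapped in $C_i$ whenever

$$
(\varphi_1,\dots,\varphi_j)(x)=y'+\theta v_i\quad\text{for some }\theta\in(\tau/\kappa,1].\tag{8}
$$

*Step 3: proof of (i).* For $i=0,\dots,d$, let $O_i$ be the union of the intervals $\big(\bar x_1+\frac1{k+1},\bar x_1+\frac1k\big)$ over all $k\ge1$ with $k\equiv i \pmod{d+1}$. These open sets are disjoint. Choose $C^\infty$ functions $\chi_i:\mathbb R\to[0,1]$ that are positive exactly on $O_i$, and put

$$\varphi(x)=\bar u+\sum_{i=0}^d\chi_i(x_1)\,(v_i,0).$$

This map takes values in $(0,1)^r$. By (8) with $\tau=0$, every neighborhood of $\bar x$ contains points trapped in each $C_i$.

Any box $X_J$ that contains $\bar x$ is such a neighborhood, because no coordinate of $\bar x$ is a cut value. By (7), the groups in Lemma 2 cannot cover $\bar x$. Hence the method cannot stop.

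*Step 4: proof of (ii).* Let $A=\alpha\,(b^{\,a-1})_{1\le a\le r,\,1\le b\le n}$ with $\alpha>0$, and let $A'$ consist of its first $j$ rows. The Vandermonde matrix $A$ has rank $r$, and any $j$ columns of $A'$ are linearly independent. Put

$$\varphi(x)=\bar u+A(x-\bar x),$$

with $\alpha$ so small that $\varphi(X)\subset(0,1)^r$ and $\|\varphi-\bar u\|_\infty\le\omega$ on $X$. Since $A'$ is surjective, the argument of Step 3 applies again when $\tau=0$.

Now let $\tau>0$. If $n=j$, the bound follows at once from Lemma 2, so assume $n>j$. Consider the $(n-j)$-dimensional convex set

$$\Lambda=\{x\in N':A'(x-\bar x)=0\}.$$

A nonzero vector in $\ker A'$ has more than $j$ nonzero coordinates. By compactness of the unit sphere, there is $\gamma>0$ such that every $e\in\ker A'$ has $j$ coordinates of modulus at least $\gamma\|e\|$.

Let $J$ be one of the groups in Lemma 2, and suppose that $x$ and $x+e$ both lie in $X_J\cap\Lambda$. Because $X_J$ is a box, it contains the $j$-dimensional cube centered at $x+e/2$ with edges of length $\gamma\|e\|$ in those $j$ coordinates. The corresponding columns of $A'$ are independent. Hence $A'(X_J-\bar x)$ contains the ball of radius $\gamma'\|e\|$ about the origin, where $\gamma'>0$ depends only on $A'$.

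Set $\theta=2\tau/\kappa$, which is at most one for small $\tau$. If $\gamma'\|e\|\ge\theta\max_i\|v_i\|$, then (8) and (7) give $f^{J,\mathrm U}=+\infty$, which is excluded. Therefore $\operatorname{diam}(X_J\cap\Lambda)=O(\tau)$, uniformly in $J$.

These sets cover $\Lambda$ by Lemma 2. Comparing $(n-j)$-dimensional volumes shows that there are at least $c\,\tau^{-(n-j)}$ of them. □

On the tree used in [8], enlarging the groups does not help.

**Theorem 3** *Fix a balanced tree, $d\ge1$, $1\le r<m$ and $\varepsilon_F+\varepsilon_f<1$. There is an analytic problem of the form (6) on which no method of width $d$ stops when $\tau=0$. For some $c>0$ and all small $\tau>0$, every such method evaluates at least $c\,\tau^{-n}$ groups before stopping.*

*Proof* Choose $\ell$ so that the nodes of level $\ell$ have diameter at most $1/(64d)$, and take $\nu\le1/(64d)$. Let $W=[1/4,3/4]^{m-r}$ and

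$$\varphi_1(x)=\tfrac12+\tfrac14\sin\big(32d(x_1-\bar x_1)\big),\qquad\varphi_2=\dots=\varphi_r=\tfrac12.$$

Let $J$ be one of the groups in Lemma 2 whose box meets $N'$. On $X_J$ we have $|x_1-\bar x_1|\le1/(32d)$, so $\partial\varphi_1/\partial x_1\ge8d\cos1>4d$.

In a balanced tree, all edges at a given level are dyadic intervals of length $s$ or $s/2$, for some $s$ determined by the level. The edges of $X_J$ have these lengths too. Thus $\varphi_1(X_J)$ is an interval of length at least $2ds$.

Since $f^{J,\mathrm U}<\infty$, this interval is covered by the $\tau$-neighborhoods of the $u_1$-edges of the nodes of $J$. Therefore $2ds\le d(s+2\tau)$, that is, $s\le2\tau$.

For $\tau=0$ this is impossible. For $\tau>0$ each such $X_J$ has volume at most $(2\tau)^n$, so at least $(\nu/\tau)^n$ groups are needed to cover $N'$. □

## 4 Proof of sharpness

We now match Theorem 2 by a method that solves only single-level problems. It runs on either of two trees, both of which refine $Y$ much more slowly than $X$.

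Let $P_0=\{Y\}$. Obtain $P_{i+1}$ from $P_i$ by cutting every cell once, in coordinate $1+(i\bmod m)$.

- In the *dyadic* construction, all cuts are at midpoints. We put $j=1+\lfloor\log_2d\rfloor$.
- In the *staggered* construction, each cut lies in the middle third of its edge, and no two cuts have the same value. We put $j=d$.

For $q\ge1$, let $\mathcal Y_q$ be the last partition $P_i$ whose distinct cut values, together with 0 and 1, are at least $1/q$ apart. Let $T_q$ be the set of its cut values. Then $|T_q|<q$, and both the mesh of $\mathcal Y_q$ and the gaps in $T_q\cup\{0,1\}$ tend to zero.

Let $\mathcal X_q$ be the partition of $X$ into cubes of side $\delta_q=2^{-q}$. Making the required cuts one round at a time gives a tree in which every product partition $\mathcal X_q\times\mathcal Y_q$ is a level. The dyadic construction gives a bisection tree.

Put $\rho_q=q2^{-q}$, so that $4\rho_q<1/q$ for $q\ge9$. Let $D_q$ be the set of $y\in[\rho_q,1-\rho_q]^m$ that have at most $j-1$ coordinates at distance less than $2\rho_q$ from $T_q$. It is a union of $O(q^m)$ closed boxes.

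**Lemma 4** *For $q\ge9$ and $y\in D_q$, the box $Z=y+\rho_q[-1,1]^m$ meets at most $d$ cells of $\mathcal Y_q$.*

*Proof* At most $j-1$ of the $m$ coordinate ranges of $Z$ contain a cut value, and each contains at most one. In the dyadic grid, $Z$ therefore meets at most $2^{j-1}\le d$ cells.

In the staggered construction each value belongs to a single cut. So at most $j-1$ cuts produce two children that both meet $Z$, and $Z$ meets at most $j=d$ cells. □

Call a point $(x,y)$ with $y\in\Gamma_\tau(x)\cap Z$ *degenerate* if MFCQ fails there when the bounds of $Y$ are replaced by those of $Z$. In dual form, this means that there is a unit vector $(\mu,\lambda)$ with

$$
\mu\ge0,\qquad \mu^{\mathsf T}g(x,y)=0,\qquad \lambda^{\mathsf T}h(x,y)=\tau\|\lambda\|_1,\qquad v^{\mathsf T}(y'-y)\ge0\ \ \forall y'\in Z,\tag{9}
$$

where $v=\nabla_y(\mu^{\mathsf T}g+\lambda^{\mathsf T}h)(x,y)$. The last condition can be written with multipliers for the bounds of $Z$. Detecting a degenerate point is thus a single-level feasibility problem.

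**Algorithm 1** Open all boxes of $\mathcal X_9$. While an open box $B\in\mathcal X_q$ exists, remove it and perform the following steps, where $x_B$ is its center.

*Step 1:* Find a minimizer $y_B$ of $f(x_B,\cdot)$ on $\Gamma_\tau(x_B)\cap D_q$, and put $Z=y_B+\rho_q[-1,1]^m$.

*Step 2:* If $y_B$ exists and $B\times Z$ contains no degenerate point, let $U(B)$ be the KKT bound (4) on $B\times Z$. Otherwise let $U(B)=+\infty$.

*Step 3:* Minimize $F$ subject to $x\in B$, $y\in\Gamma_\tau(x)$, $G\le0$ and $f\le U(B)$. If this problem is infeasible, close $B$.

*Step 4:* Otherwise, let $(\hat x,\hat y)$ be a solution and compute $w_\tau(\hat x)$. If $(\hat x,\hat y)$ is ε-feasible, use it to update the incumbent and close $B$. If not, open the $2^n$ boxes of $\mathcal X_{q+1}$ contained in $B$.

All subproblems are assumed to be solved globally and exactly.

**Lemma 5** *(i) If $U(B)<\infty$, then $U(B)\ge f^{J,\mathrm U}$, where $J$ consists of the nodes $B\times C$ with $C\in\mathcal Y_q$ and $C\cap Z\ne\emptyset$.*

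*(ii) Under Assumption 1, there are $q_0$ and $\tau_0>0$ such that no box $B\times Z$ formed in Step 1 contains a degenerate point when $q\ge q_0$ and $0\le\tau\le\tau_0$.*

*Proof* (i) The set of $x\in B$ with $\Gamma_\tau(x)\cap Z\ne\emptyset$ is closed and contains $x_B$. It is also open in $B$, because a system that satisfies MFCQ at a solution remains solvable for nearby parameters [11]. Hence it equals $B$.

For each $x\in B$, a minimizer of $f(x,\cdot)$ on $\Gamma_\tau(x)\cap Z$ is a KKT point by MFCQ. Its value is therefore at most $U(B)$. Since $Z\subseteq Y_J$, the claim follows.

(ii) There are $\sigma,\tau_0>0$ such that $\|v\|\ge\sigma$ whenever $\tau\le\tau_0$, $y\in\Gamma_\tau(x)$, $\|(\mu,\lambda)\|=1$, $\mu\ge0$ and $\mu^{\mathsf T}g(x,y)=0$. Otherwise a convergent subsequence would yield a violation of Assumption 1.

Suppose that (9) holds at $(x,y)\in B\times Z$. Taking $y'=y_B-\rho_qv/\|v\|$ gives

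$$\sigma\rho_q\le v^{\mathsf T}(y_B-y).$$

The function $L=\mu^{\mathsf T}g+\lambda^{\mathsf T}h$ satisfies $L(x_B,y_B)\le\tau\|\lambda\|_1=L(x,y)$. Taylor's formula then gives

$$v^{\mathsf T}(y_B-y)\le K(\delta_q+\rho_q^2),$$

where $K$ depends only on $g,h,n,m$. Hence $\sigma\le K(1/q+\rho_q)$, which is false for large $q$. □

**Theorem 4** *Let Assumption 1 hold and fix $\varepsilon_f>0$. On either tree, Algorithm 1 is a method of width $d$. If it stops, it returns an ε-optimal point or correctly reports infeasibility. Moreover:*

*(i) If $j>r$, it stops for $\tau=0$ and for all small $\tau>0$, after a number of evaluations that is bounded independently of $\tau$.*

*(ii) If $j\le r$ and $\nabla_xh(x,y)$ has rank $r$ whenever $y\in\Gamma_0(x)$, then for small $\tau>0$ it stops after $O\big(\tau^{-(n-j)}\log^{n+j+1}(1/\tau)\big)$ evaluations.*

*The constants may depend on the problem and on $\varepsilon_f$.*

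*Proof* By Lemmas 4 and 5(i), each processed box accounts for at most one evaluation of a group of at most $d$ nodes. At termination the closed boxes cover $X$. Above a closed box $B$, every inner feasible point with $G\le0$ satisfies $f>U(B)$ or $F\ge F^{\mathrm{UB}}$. This gives (5). A feasible point of (1) has $f=w_\tau\le U(B)$, so $F^{\mathrm{UB}}\le F^*$ and the output is correct. It remains to count the boxes.

*Local description of good replies.* Let $\eta=\varepsilon_f/4$ and $\bar x\in X$. By MFCQ, arbitrarily close to an inner minimizer at $\bar x$ there are points of $\Gamma_0(\bar x)\cap\operatorname{int}Y$ with $g<0$ and $\operatorname{rank}\nabla_yh=r$. Take one with $f<w_0(\bar x)+\eta$, and order the coordinates as $y=(u,z)$ so that $\nabla_uh$ is invertible there.

The implicit function theorem gives an open ball $V$ about $\bar x$, an open cube $W$, a $C^1$ map $\varphi$ on $V\times W$ with bounded derivatives, and $\kappa>0$, with the following property.

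(a) For $(x,z)\in V\times W$ we have $h(x,\varphi(x,z),z)=0$. Every $y$ within max-norm distance $\kappa$ of $(\varphi(x,z),z)$ satisfies $y\in[\kappa,1-\kappa]^m$, $g(x,y)<0$ and $f(x,y)\le w_0(\bar x)+2\eta$.

By compactness of $Y$, the function $w_\tau(x)$ is jointly lower semicontinuous in $(\tau,x)$. After shrinking $V$ and $\tau_0$, we may therefore also assume the following.

(b) $w_\tau(x)\ge w_0(\bar x)-\eta$ for $x\in V\cap X$ and $0\le\tau\le\tau_0$.

Under the hypothesis of (ii), $\nabla_x\varphi=-(\nabla_uh)^{-1}\nabla_xh$ has rank $r$. Adjoin $n-r$ coordinates of $x$ to $\varphi(\cdot,z)$ to obtain an invertible Jacobian. For $V$ and $W$ small, the resulting map is bi-Lipschitz on $V$, uniformly in $z\in W$. This gives a third property.

(c) Uniformly in $z\in W$, the set of $x\in V$ at which $j$ specified components of $\varphi(x,z)$ lie within $s$ of specified numbers has volume $O(s^j)$.

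Cover $X$ by finitely many such balls, and take the smallest $\tau_0$. Below, $q\ge q_1$, where $q_1$ is large and independent of $\tau\in[0,\tau_0]$. Then every $B\in\mathcal X_q$ lies in one of the balls. For each ball, choose $z_q\in W$ whose coordinates are midpoints of gaps of $T_q\cup\{0,1\}$. These coordinates are at distance at least $2\rho_q$ from $T_q$. Write $y_q(x)=(\varphi(x,z_q),z_q)$.

*A condition for closing a box.* Suppose that $\Gamma_\tau(x_B)\cap D_q$ contains a point within max-norm distance $\kappa$ of $y_q(x_B)$. Then $f(x_B,y_B)\le w_0(\bar x)+2\eta$ by (a). Lemma 5(ii), uniform continuity of $f$ and (b) give

$$U(B)\le w_0(\bar x)+3\eta\le w_\tau(x)+\varepsilon_f\qquad(x\in B).$$

So $B$ is closed in Step 3 or Step 4.

*Proof of (i).* Only the $r$ components of $\varphi$ can be at distance less than $2\rho_q$ from $T_q$. Since $r\le j-1$, the point $y_q(x_B)$ itself lies in $D_q$. Hence every box that reaches stage $q_1$ is closed.

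*Proof of (ii).* If $B$ is not closed, then $y_q(x_B)\notin D_q$. So $j$ components of $\varphi(x_B,z_q)$ lie within $2\rho_q$ of values in $T_q$. As $\delta_q=o(\rho_q)$, they stay within $3\rho_q$ of those values throughout $B$.

There are $O(q^j)$ choices of ball, components and values. By (c), the number of boxes not closed at stage $q$ is

$$O\big(q^j\rho_q^j\delta_q^{-n}\big)=O\big(q^{2j}2^{q(n-j)}\big).\tag{10}$$

The values in $T_q$ are more than $4\rho_q$ apart. Moving each $u$-coordinate of $y_q(x_B)$ by at most $2\rho_q$ therefore produces a point of $D_q$. At this point $g<0$ and $\|h\|_\infty\le K'\rho_q$, for a constant $K'$.

Thus every box is closed at the first stage $Q\ge q_1$ with $K'\rho_Q\le\tau$. We have $Q=O(\log(1/\tau))$ and $2^Q=O(Q/\tau)$. Each box that is not closed has $2^n$ successors, so summing (10) over $q<Q$ proves the bound. □

Each box requires $O(q^m)$ single-level problems, whose sizes do not grow with $q$. Counting subproblems or nodes instead of evaluations changes only the logarithmic factor.

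**Corollary 1** *Let $1\le r<m$, $\tau=0$ and $\varepsilon_F+\varepsilon_f<1$. There is a tree with a method of width $d$ that stops on every problem satisfying Assumption 1 if and only if $d\ge r+1$. There is such a bisection tree if and only if $d\ge2^r$. There is no such balanced tree.*

*Proof* The condition $j>r$ means $d\ge r+1$ when $j=d$, and $d\ge2^r$ when $j=1+\lfloor\log_2d\rfloor$. Apply Theorems 2(i), 3 and 4(i). □

**Remark 3** The instances of Theorem 2(ii) satisfy the hypotheses of Theorem 4(ii), so the exponent $n-j$ is exact. Theorem 4(i) also covers $r=0$ and $d=1$. Single nodes therefore suffice for inner inequalities that satisfy MFCQ.

## 5 Examples

The first example concerns Branch-and-Sandwich with its published bound (4).

**Example 1** (*A feasible problem declared infeasible*)

$$
\begin{aligned}
\min_{x,y}\ \ & \tfrac14x-y\\
\text{s.t.}\ \ & y\ge\tfrac9{16},\quad x\in[0,1],\\
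& y\in\arg\min_{y\in[0,1]}\big\{y(5-3y)\ \text{ s.t. }\ y\ge\tfrac{1+4x}8\big\}.
\end{aligned}
$$

The lower limit $a(x)=(1+4x)/8$ lies in $[1/8,5/8]$, so LICQ holds at every inner feasible point. The inner KKT points are $a(x)$, $5/6$ and $1$.

The inner objective is strictly concave. Its value at $a(x)$ is at most $125/64$, and its value at $1$ is $2$. Hence $a(x)$ is the unique reply. The problem is feasible exactly for $x\ge7/8$, and $F^*=-3/8$ is attained at $(1,5/8)$.

Let $\varepsilon_f\le1$, and note that $f\ge477/256>7/4$ wherever the outer constraint holds. With the step numbers of [8], the run is as follows.

*Step 1:* At the root, $\bar f^{(1)}=25/12$, and (LB) has the unique solution $(0,1)$. Since $w(0)=37/64<477/256-1$, no ε-feasible point exists at $x=0$. Thus $F^{\mathrm{UB}}=\infty$.

*Steps 2–3:* The root is cut at $y=1/2$ into a lower node 2 and an upper node 3. They form one sublist.

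*Steps 4–5:* Node 2 has inner feasible points only for $x\le3/4$, and (4) gives $\bar f^{(2)}=7/4$. Hence $f^{\mathrm{UB},1}=7/4$, although $w(1)=125/64>7/4$.

*Step 6:* The constraints $y\ge9/16$ and $f\le7/4$ are incompatible, so (LB) is infeasible at both nodes.

The open list is now empty, and the algorithm stops with $F^{\mathrm{UB}}=\infty$. This contradicts [8, Theorem 6].

The outcome does not depend on the convex relaxations used. The inequalities that decide the run are strict, so it persists under $C^1$-small perturbations of the data. Without the outer constraint the bounds are still invalid: after the first branching the outer lower bound is $-5/16>F^*$.

The second example shows that solving (IUB) exactly does not restore the theorem.

**Example 2** (*No termination with exact node bounds*)

$$
\min_{x,u,z}\ -z\quad\text{s.t.}\quad x\in[0,1],\quad (u,z)\in\arg\min_{(u,z)\in[0,1]^2}\big\{3x+z(3-2z)\ \text{ s.t. }\ u=\tfrac13+\tfrac x2\big\}.
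$$

Here LICQ holds, $w(x)=3x$ and $F^*=0$. The exact bound at the root is $3$.

The first cut is $u=1/2$, which the inner feasible set crosses at $x=1/3$. Every later node above $1/3$ lies on one side of this cut. Its $X$-interval contains $1/3$ in its interior, since $1/3$ is not dyadic. Its exact bound is therefore $+\infty$.

The best inner upper bound above $x=1/3$ thus never falls below $3$, while $w(1/3)=1$. The inner local minimizer $(u,z)=(1/2,1)$ at $x=1/3$ has $f=2$ and $F=-1$, so it is never excluded. Every incumbent has $F\ge-\varepsilon_f$. The algorithm cannot stop if $\varepsilon_F+\varepsilon_f<1$.

The experiments in [8] offered little opportunity to observe either effect. Only nine of the 34 test problems have inner constraints other than bounds, and each of these was finished with at most three nodes [8, Tables 4 and 5].

## 6 Conclusions

The convergence theorem of Branch-and-Sandwich does not hold for coupled inner constraints, even under LICQ. For inequalities satisfying MFCQ, Algorithm 1 recovers convergence with bounds from single nodes. With $r$ inner equations and more than $r$ inner variables, the partition of the follower's space is itself an obstruction. In the worst case the replies must be drawn from $r+1$ nodes, or from $2^r$ nodes under bisection, and both numbers suffice on suitable trees. With fewer nodes, relaxing the equations by a tolerance leads to the costs in Table 1.

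The lower bounds concern constant bounds on trees that are fixed independently of the data. They do not cover rules that place cuts after inspecting the constraints, or bounds that use information about $f$ outside the group, such as a global Lipschitz constant. Algorithm 1 serves to establish sharpness, and its practical performance has not been tested. We make no claim about the later version [10] or about any software implementation.
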